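\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\title{Link functions and the complexity of the Shapley value in linearly representable games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\maketitle

\begin{abstract}
In a linearly representable game the value of a coalition is a function $f$ of its total weight. We classify these link functions by the complexity of the Shapley value. Let $f$ be integer valued on $\{0,\dots,K\}$, and let $r$ be the order of its shortest linear recurrence. After a preprocessing of $f$, the Shapley value can be calculated in time $r$, up to a polynomial factor. Conversely, for every such $f$, $k$-SAT with $\log_2 r$ variables reduces to the Shapley value in randomized polynomial time. This gives a dichotomy for every fixed integer link function whose values have polynomially many digits. If $f$ is eventually quasi-polynomial, the problem is polynomial. Otherwise it cannot be solved in time $K^{1-\epsilon}\poly(n)$ for $n$ players of total weight $K$, assuming the almost-everywhere form of the randomized Strong Exponential Time Hypothesis. We also prove an analogous algorithm and reduction for bounded real links and high-precision approximation.
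\end{abstract}

\section{Introduction}
The Shapley value \cite{shapley} averages over all coalitions, so the cost of calculating it depends on the structure of the game. In many models every player has an integer weight, and the value of a coalition is obtained by applying a function $f$ to the sum of the weights. We call $f$ the \textit{link function}. A threshold gives weighted voting games, and a function with one kink gives bankruptcy games.

\citet{mann} calculated the Shapley value of voting games in pseudo-polynomial time, and \citet{kakimura} have recently reduced the cost to $O(nq\log q)$ arithmetic operations for $n$ players and quota $q$. Pseudo-polynomial algorithms for other classes were given by \citet{aziz} and \citet{bhagat}. \citet{illes} introduced linearly representable games and observed that one algorithm serves all links: if $f$ is easy to evaluate, time $O(n^3K)$ is enough, where $K$ is the total weight.

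The negative results have been proved for one link at a time. The Shapley value is hard for voting games (\citet{deng}), bankruptcy games (\citet{aziz}, \citet{yamazaki}) and liability games (\citet{csoka}), and so are the related SHAP scores of logistic regression (\citet{broeck}). Such proofs use a known jump, kink or steep section of $f$ to recognize the coalitions of a given weight. The problem behind them is Subset Sum, for which \citet{abboud} proved that the linear dependence on the target is essentially optimal under the Strong Exponential Time Hypothesis (SETH). These arguments say nothing about a general $f$, which may oscillate or look random. On the other hand, some links, such as $y^2$ or $\lfloor y/3\rfloor$, are easy for arbitrarily large weights. For which links is a pseudo-polynomial algorithm the best we can have?

We answer this question for all integer valued links. The deciding parameter is the order $r$ of the shortest linear recurrence that $f$ satisfies on $\{0,\dots,K\}$. Once $f$ is preprocessed, the Shapley value can be calculated in time $r$, up to a factor polynomial in $n$, $\log K$ and the number of digits of $f$ (Theorem \ref{thm:upper}). Our main result is the converse: whatever $f$ is, polynomially many Shapley values of games with link $f$ decide $k$-SAT with $\log_2r$ variables (Theorem \ref{thm:exact}). The reduction is randomized, and the weights it produces do not depend on $f$.

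For a fixed link whose values have polynomially many digits, this leaves two cases (Theorem \ref{thm:dichotomy}). Either $f$ is eventually a polynomial on each residue class of some modulus, and the Shapley value is polynomial, or the exponent of $K$ in the algorithm of \citet{illes} cannot be improved, unless randomized SETH fails for infinitely many input sizes. We derive the reduction from a theorem on bounded real links (Theorem \ref{thm:main}), where $r$ is replaced by the number of exponential functions needed to approximate $f$.

The reduction encodes truth assignments as frequencies of $f$, and it draws on several known ideas. \citet{plaisted} encoded assignments as roots of unity to prove hardness results for sparse polynomials. Random isolation is due to \citet{valiant} and \citet{mvv}, and separating frequencies by hashing and flat filters is familiar from sparse Fourier algorithms \cite{hassanieh}. The use of integer Hankel determinants comes from the P\'olya--Carlson theorem \cite{carlson}, by which an integer power series converging in the unit disc is either rational or singular on the whole circle. Theorem \ref{thm:dichotomy} can be read as a computational counterpart of that alternative.

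Section 2 collects the tools, and Section 3 defines the order of a link function and gives examples. Section 4 contains the algorithms. In Section 5 we construct the reduction and prove the main results. Section 6 discusses their scope and limitations.

\section{Preliminaries}
Let $K\ge1$ and $[K]=\{0,1,\dots,K\}$. A \textit{link function} is a function $f:[K]\to\mathbb{R}$ with $f(0)=0$. An \textit{$f$-game} consists of a set $N$ of $n$ players with nonnegative integer weights $a_j$, written in binary, whose sum is at most $K$. Its characteristic function is
\[v(S)=f(a_S),\qquad a_S=\sum_{j\in S}a_j.\]
The Shapley value $Sh(i)$ is the expectation of $v(S\cup\{i\})-v(S)$, where $S$ is the set of predecessors of $i$ in a uniformly random order of the players. Running times count bit operations.

\subsection{Integral representation}
Let $\LL$ be the linear functional on complex polynomials of degree at most $K$ given by $\LL(z^y)=f(y)$. The formula of \citet{owen} states that
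\[Sh(i)=\int_0^1\sum_{S\subseteq N\setminus\{i\}}x^{|S|}(1-x)^{n-1-|S|}\big(v(S\cup\{i\})-v(S)\big)\,dx.\]
For an $f$-game it takes the form
\begin{equation}\label{eq:owen}
Sh(i)=\int_0^1\LL\Big((z^{a_i}-1)\prod_{j\ne i}\big(1+x(z^{a_j}-1)\big)\Big)\,dx.
\end{equation}

\subsection{Trigonometric polynomials and step polynomials}
We write $e(\theta)=\exp(2\pi\ii\theta)$, and $\|\theta\|$ is the distance of $\theta$ from the nearest integer. A Laurent polynomial $G=\sum_uG_uz^u$ is identified with the trigonometric polynomial $G(\theta)=\sum_uG_ue(u\theta)$. Its degree is the largest $|u|$ with $G_u\ne0$. Every coefficient satisfies $|G_u|\le\max_\theta|G(\theta)|$.

\begin{lemma}\label{lem:step}
Let $0\le\alpha<\beta\le1$, $s\ge1$ and $\eta=\exp(-s(\beta-\alpha)^2/2)$. The polynomial
\[A(u)=\sum_{j>s(\alpha+\beta)/2}\binom sju^j(1-u)^{s-j}\]
maps $[0,1]$ into $[0,1]$, is at most $\eta$ on $[0,\alpha]$, and is at least $1-\eta$ on $[\beta,1]$. Its coefficients are integers whose absolute values sum to at most $3^s$. If $\alpha+\beta=1$ and $s$ is odd, then $A(1-u)=1-A(u)$.
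\end{lemma}
\begin{proof}
$A(u)$ is a tail probability of a binomial distribution, so the two estimates are Hoeffding's inequality. The remaining claims can be read from the formula.
\end{proof}

\subsection{Satisfiability}
Throughout, $k\ge3$ is fixed, and a \textit{formula} is a conjunction of distinct clauses with at most $k$ literals each. Its number of variables is denoted by $m$. In the reduction, $\poly(\cdot)$ stands for a polynomial that depends only on $k$. We use the isolation lemma of \citet{mvv}: if the elements of an $m$-element set get independent uniform weights from $\{1,\dots,2m\}$, then any given nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.

The reductions are unconditional. To turn them into lower bounds we refer to the following almost-everywhere forms of $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and of SETH \cite{impagliazzo}. An algorithm \textit{works infinitely often} if, for infinitely many $m$, it decides every formula with $m$ variables with error probability at most $1/3$.
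\begin{enumerate}[label=(H\arabic*)]
\item No randomized polynomial-time algorithm for $3$-SAT works infinitely often.
\item For every $\epsilon>0$ there is a $k$ such that no randomized algorithm for $k$-SAT with running time $2^{(1-\epsilon)m}m^{O(1)}$ works infinitely often.
\item For every $\epsilon>0$ there is a $k$ such that $k$-SAT needs Boolean circuits of size $2^{(1-\epsilon)m}$ for all large $m$.
\end{enumerate}

\section{The order of a link function}
In this section we define the two parameters that govern exact and approximate calculation.

\begin{defi}
The order $r(f)$ of a link function $f:[K]\to\mathbb{Z}$ is the least $r\ge0$ for which there are integers $c_0,\dots,c_r$, not all zero, with
\begin{equation}\label{eq:rec}
c_0f(t)+c_1f(t+1)+\dots+c_rf(t+r)=0\qquad(0\le t\le K-r).
\end{equation}
\end{defi}

\begin{rem}\label{rem:spike}
We allow $c_0=0$ and $c_r=0$. Counting equations shows that $r(f)\le K/2+1$. For a lower bound, suppose that an iterated difference of $f$ is nonzero at $t_0$, and is defined and zero at the $L$ points on either side of $t_0$. Then $r(f)>L$. Indeed, the difference inherits the recurrence, and if $r\le L$, the equation at $t=t_0-i$ gives $c_i=0$ for every $i$.
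\end{rem}

\begin{ex}[voting and bankruptcy games]
Let $1\le q\le K$, and let $f(y)$ be the indicator of $y\ge q$, or $\max\{0,y-q\}$. The first or the second difference has a single nonzero value, and $r(f)=\min\{q,K-q\}+O(1)$.
\end{ex}

\begin{ex}[shared transport]
Let $f(y)=\lceil y/q\rceil$ be the number of trucks of capacity $q$ that carry the load $y$, and let $K\ge2q$. The coefficients of $(z-1)(z^q-1)$ give a recurrence, so $q\le r(f)\le q+1$ by Remark \ref{rem:spike}. Here the order does not grow with $K$.
\end{ex}

\begin{ex}[rounded costs]\label{ex:sqrt}
By Remark \ref{rem:spike}, the order of $\lfloor\sqrt y\rfloor$ is $\Omega(\sqrt K)$, and the order of $\lfloor\log_2(1+y)\rfloor$ is $\Omega(K)$.
\end{ex}

\begin{defi}\label{def:approx}
Let $f:[K]\to[-1,1]$ be a link function, and let $b\ge5$ be an integer with $K\le2^{b-2}$. The approximate order $R_b(f)$ is the least $R$ for which there are complex numbers $c_j$ and $\lambda_j\ne0$ such that, for all $y\in[K]$,
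\[\Big|f(y)-\sum_{j=1}^Rc_j\lambda_j^y\Big|\le2^{-b}\qquad\text{and}\qquad|c_j\lambda_j^y|\le2^{200b}\quad(1\le j\le R).\]
\end{defi}

The second condition only limits cancellation between the terms. The discrete Fourier transform gives $R_b(f)\le K+1$. An integer valued link cannot be approximated well with far fewer terms than its order.

\begin{lemma}\label{lem:hankel}
Let $f:[K]\to\mathbb{Z}$ be a link function with $K\le2^b$ and $|f|\le2^b$, where $b\ge1$. Then
\[R_{4b+5}(2^{-b}f)\ge r(f)/2.\]
\end{lemma}
\begin{proof}
We may assume that $r=r(f)\ge1$. Note that $r\le2^b$. By the minimality of $r$, the matrix with entries $f(t+i)$, where $0\le t\le K-r+1$ and $0\le i<r$, has independent columns. Choose a nonsingular $r\times r$ submatrix. Its determinant is a nonzero integer, and its singular values are at most $r2^b\le2^{2b}$.

A matrix with entries $c\lambda^{t+i}$ has rank at most one. Hence an approximation with $R$ terms writes our submatrix as a matrix of rank at most $R$ plus a matrix of operator norm at most $2^{2b-(4b+5)}$. All but $R$ singular values are at most this norm. If $R\le r/2$, the absolute value of the determinant is at most $2^{2br-(4b+5)r/2}<1$, a contradiction.
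\end{proof}

\section{Shapley value for links of small order}
Both algorithms of this section use a table that is prepared in advance and does not depend on the weights. The first one calculates modulo the characteristic polynomial, which is the standard way of handling linear recurrences \cite{fiduccia}.

\begin{thm}\label{thm:upper}
Let $f:[K]\to\mathbb{Z}$ be a link function of order $r\ge1$, with $K\le2^b$ and $|f|\le2^b$. Given a table of $r\cdot\poly(n,b)$ bits that depends only on $f$, $n$ and $b$, the Shapley value of any $f$-game with $n$ players can be calculated exactly in time $r\cdot\poly(n,b)$.
\end{thm}
\begin{proof}
Choose the recurrence \eqref{eq:rec} with coprime coefficients, and let $c(z)=\sum c_iz^i$. The number $n!\,Sh(i)$ is an integer of absolute value at most $n!\,2^{b+1}$. It is therefore enough to calculate it modulo the first $O(n\log n+b)$ primes $p>n$. For each of them the table holds $c(z)$ and the first $r$ and last $r$ values of $f$, reduced modulo $p$.

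The integrand of \eqref{eq:owen} is an integer polynomial in $x$ of degree less than $n$. Modulo $p$, its integral is determined by its values at $x=0,\dots,n-1$. So we have to calculate $\LL(G)$, where $G\in\mathbb{F}_p[z]$ is a product of $n$ binomials.

Modulo $p$ the polynomial $c$ is nonzero. Let $d\le r$ be its degree. By \eqref{eq:rec}, $\LL$ vanishes on the multiples of $c$ of degree at most $K-r+d$. If $G_1$ collects the terms of $G$ of degree above $K-r+d$, then
\[\LL(G)=\LL(G_1)+\LL\big((G-G_1)\bmod c\big),\]
and the right hand side uses only stored values of $f$.

We get $G_1$ from $z^KG(1/z)\bmod z^{r-d}$, which is again a product of binomials and a power of $z$. We get $G\bmod c$ and $G_1\bmod c$ by repeated squaring. These steps take $O(nb)$ multiplications and divisions of polynomials of degree $O(r)$, and each of them costs $r\cdot\poly(\log r,\log p)$ by fast polynomial arithmetic \cite{gathen}.
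\end{proof}

\begin{thm}\label{thm:upperreal}
Let $f$ and $b$ be as in Definition \ref{def:approx}, and let $R=R_b(f)\ge1$. Given a table of $R\cdot\poly(n,b)$ bits that depends only on $f$, $n$ and $b$, the Shapley value of any $f$-game with $n$ players can be calculated within $2^{2-b}$ in time $R\cdot\poly(n,b)$.
\end{thm}
\begin{proof}
The right hand side of \eqref{eq:owen} is an average of differences of two values of $f$. Replacing $f$ by its approximation changes it by at most $2^{1-b}$. Write each term of the approximation as $c\lambda^y$ or $c\lambda^{K-y}$, with $|\lambda|\le1$ and $|c|\le2^{200b}$. Its contribution is, respectively,
\[c(\lambda^{a_i}-1)\int_0^1\prod_{j\ne i}(1-x+x\lambda^{a_j})\,dx\quad\text{or}\quad c\lambda^{K-a_N}(1-\lambda^{a_i})\int_0^1\prod_{j\ne i}\big(x+(1-x)\lambda^{a_j}\big)\,dx.\]
Store $c$ and $\lambda$ with $O(n+b)$ digits, calculate the powers by repeated squaring, and expand the product, whose coefficients are at most $3^n$ in absolute value. This gives each contribution within $2^{-2b}$ in time $\poly(n,b)$, and there are $R\le2^b$ contributions.
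\end{proof}

\section{Shapley value for an arbitrary link}
We now prove the converse. The plan is to build a filter that suppresses every frequency if a formula is unsatisfiable, and otherwise has a good chance of passing a single band where $f$ has a visible Fourier coefficient. The response of $f$ to this filter will be a linear combination of Shapley values.

Until Theorem \ref{thm:main} is proved, $f:[K]\to[-1,1]$ is a link function, $b\ge5$, $K\le2^{b-2}$, and formulas have $m\le b$ variables.

\subsection{Powers of a sparse polynomial}
Formula \eqref{eq:owen} offers only products of special binomials, averaged over $x$. Auxiliary players remove both restrictions, at the price of an extra factor.

\begin{lemma}\label{lem:sim}
Let $d,\ell,J,\kappa$ be positive integers, $\mu=J\ell$ and $D_0=\mu(2d+5\kappa)$. Let $T$ be a Laurent polynomial of degree at most $d$ with coefficients in $\mathbb{Z}[\ii]$ and $\sum_u(|\operatorname{Re}T_u|+|\operatorname{Im}T_u|)\le\ell$. For integers $D_0\le t\le K-D_0$ and $0\le j\le J$, the number
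\[\LL\big(z^t(z^\kappa-1)^{2\mu+1}T^j\big)\]
is a linear combination of $\poly(\mu)$ Shapley values of $f$-games with at most $3\mu+1$ players. The weights and the coefficients do not depend on $f$ and can be calculated in time $\poly(\mu,\log K)$.
\end{lemma}
\begin{proof}
Put $\tilde T=z^dT$ and $t'=t-jd\ge0$, so that $z^tT^j=z^{t'}\tilde T^j$. Write
\[\LL'(G)=\LL\big(z^{t'}(z^\kappa-1)^{2\mu+1}G\big).\]

\textit{Step 1: removing the integral.} Let $L$ be a list of at most $\mu$ weights from $\{0,\dots,2d\}$, and let $G_L(x)=\prod_{a\in L}(1+x(z^a-1))$. We show how to obtain every coefficient of the polynomial $p(x)=\LL'(G_L(x))$.

Take players with the weights in $L$. Add $n_1$ players of weight $\kappa$ and $n_2$ players of weight $2\kappa$, where $n_1+n_2\le2\mu$. Add a last player, once with weight $t'+\kappa$ and once with weight $t'$. The total weight is at most $t+\kappa+4\mu\kappa+2\mu d\le K$. By \eqref{eq:owen}, the difference of the two Shapley values of the last player is
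\[\int_0^1\LL\big(z^{t'}(z^\kappa-1)(1+U)^{n_1}(1+V)^{n_2}G_L(x)\big)\,dx,\qquad U=x(z^\kappa-1),\quad V=x(z^{2\kappa}-1).\]
By linear combinations we can replace $(1+U)^{n_1}(1+V)^{n_2}$ with any polynomial in $U$ and $V$ of total degree at most $2\mu$. Since $V-2U=x(z^\kappa-1)^2$, we have
\[U^{2i}(V-2U)^{\mu-i}=x^{\mu+i}(z^\kappa-1)^{2\mu}\qquad(0\le i\le\mu).\]
Thus we obtain the moments $\int_0^1x^{\mu+i}p(x)\,dx$ for $0\le i\le\mu$. They determine $p$, because $\deg p\le\mu$ and the matrix $\big(\int_0^1x^{\mu+i+i'}dx\big)_{0\le i,i'\le\mu}$ is positive definite.

\textit{Step 2: turning products into powers.} Write $\tilde T=\sum_\zeta\zeta\sum_{a\in L_\zeta}z^a$, where $\zeta$ runs over $1,-1,\ii,-\ii$ and the four lists $L_\zeta$ have at most $\ell$ entries together. Let $L$ consist of $n_\zeta$ copies of each $L_\zeta$, where $0\le n_\zeta\le J$. For $i\le j$, the coefficient of $x^i$ in $G_L(x)$ is a polynomial in the four numbers $n_\zeta$ of total degree at most $i$. By the binomial theorem its homogeneous part of degree $i$ is
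\[\frac1{i!}\Big(\sum_\zeta n_\zeta\sum_{a\in L_\zeta}(z^a-1)\Big)^i.\]
Apply $\LL'$, and use Step 1 to interpolate this polynomial on the grid $\{0,\dots,J\}^4$. Substituting $n_\zeta=\zeta$ in its homogeneous part of degree $i$ gives $\LL'\big((\tilde T-\tilde T|_{z=1})^i\big)/i!$. The required number $\LL'(\tilde T^j)$ is a linear combination of these. All the operations are exact linear algebra on systems of polynomial size.
\end{proof}

\subsection{Encoding a formula}\label{sec:encode}
Let $Q\ge2$ be a power of two. We turn a formula into a random trigonometric polynomial in three steps. The bounds $H$, $s_0$ and $\Lambda$ below depend only on $b$ and $k$.

First, given an integer $m'$ with $\max\{1,m\}\le m'\le3b$, regard the formula as having $m'$ variables. Choose $\omega_1,\dots,\omega_{m'}\in\{1,\dots,2m'\}$ and $\omega_0\in\{0,\dots,2m'^2\}$ uniformly and independently. Let $\Pi$ be the multilinear polynomial whose value at $\xi\in\{0,1\}^{m'}$ is
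\[\#\{\text{clauses violated by }\xi\}+\Big(\sum_i\omega_i\xi_i-\omega_0\Big)^2.\]
It has degree at most $k$ and integer coefficients, whose absolute values sum to at most an integer $H=\poly(b)$. On $[0,1]^{m'}$ it is an average of its values at the vertices, so $0\le\Pi\le H$ there. If the formula is unsatisfiable, then $\Pi\ge1$ on the whole cube. If it is satisfiable, then by the isolation lemma $\Pi$ vanishes at exactly one vertex with probability at least $1/(4m'^2+2)$.

Second, let $\delta=1/(30bH)$. Take $A$ from Lemma \ref{lem:step} with $\alpha=\frac12-2\delta$, $\beta=\frac12+2\delta$ and an odd degree $s_0=\poly(b)$ for which $\eta\le\delta$. The trigonometric polynomial $\sigma(\theta)=A(\cos^2\pi\theta)$ has degree at most $s_0$, and
\begin{equation}\label{eq:sigma}
0\le\sigma\le1,\qquad\sigma(\theta+\tfrac12)=1-\sigma(\theta),\qquad\sigma(\theta)\ge1-\delta\ \text{ if }\|\theta\|\le\tfrac14-\delta.
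\end{equation}
Choose $h_i\in\{0,\dots,Q-1\}$ and $\tau_i\in[0,1)$ uniformly and independently, and put
\[\xi_i(\theta)=\sigma(h_i\theta+\tau_i),\qquad T_0(\theta)=\Pi\big(\xi_1(\theta),\dots,\xi_{m'}(\theta)\big).\]
In this way every frequency $\theta$ receives a fractional truth assignment. Let $\Lambda=7ks_0H(2s_0+1)^k$. Expanding the products shows that $T_0$ has at most $\Lambda$ terms, the absolute values of its coefficients sum to at most $\Lambda$, its degree is at most $\Lambda Q$, and $|T_0'|\le\Lambda Q$.

Third, round the real and imaginary parts of these coefficients to multiples of $1/(100\Lambda)$, each with error at most $1/(100\Lambda)$, keeping the conjugate symmetry. Only $O(\log b)$ digits of the $\tau_i$ are needed for this. The result $T$ is real valued and satisfies $|T-T_0|\le1/20$. With $M=20\Lambda Q$ we get
\begin{equation}\label{eq:lip}
|T(\theta)-T_0(\theta')|\le\tfrac1{10}\qquad\text{whenever }\|\theta-\theta'\|\le1/M.
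\end{equation}

\begin{lemma}\label{lem:hash}
Suppose that $\Pi$ vanishes at exactly one vertex $\xi^*$. Fix $\phi\in\mathbb{R}$ and write $\theta_j=\phi+j/Q$. Let $\mathcal{G}\subseteq\mathcal{A}\subseteq\{0,\dots,Q-1\}$ with $|\mathcal{A}|\le2^{m'}/8$. With probability at least $|\mathcal{G}|\,2^{-m'-2}$ over the $h_i$ and $\tau_i$, there is a $j\in\mathcal{G}$ such that
\[T_0(\theta_j)\le\tfrac1{10}\qquad\text{and}\qquad T_0(\theta_{j'})\ge\tfrac34\quad\text{for all }j'\in\mathcal{A}\setminus\{j\}.\]
\end{lemma}
\begin{proof}
Let $p(\theta)=\prod_{\xi_i^*=1}\xi_i(\theta)\prod_{\xi_i^*=0}(1-\xi_i(\theta))$. This is the weight of $\xi^*$ when $T_0(\theta)$ is written as an average over the vertices, so
\[1-p\le T_0\le H(1-p).\]

Fix $j\in\mathcal{G}$. The phases $\alpha_i=h_i\theta_j+\tau_i\bmod1$ are uniform, and they are independent of each other and of the $h_i$. Consider the event that $\|\alpha_i-(1-\xi_i^*)/2\|\le\frac14-\delta$ for all $i$. Its probability is $2^{-m'}(1-4\delta)^{m'}\ge2^{-m'-1}$. By \eqref{eq:sigma} it implies $p(\theta_j)\ge1-m'\delta\ge1-1/(10H)$, and hence $T_0(\theta_j)\le1/10$.

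Now condition on the $\alpha_i$, and let $j'\ne j$. The variable $h_i(j'-j)/Q\bmod1$ is uniform on a nontrivial group whose order is a power of two, and this group contains $1/2$. By \eqref{eq:sigma} the independent variables $\xi_i(\theta_{j'})$ all have mean $1/2$. So $p(\theta_{j'})$ has mean $2^{-m'}$, and it exceeds $1/4$ with probability at most $4\cdot2^{-m'}$. With conditional probability at least $1/2$ this happens for no $j'\in\mathcal{A}\setminus\{j\}$.

Thus each $j\in\mathcal{G}$ has the required property with probability at least $2^{-m'-2}$. These events are disjoint for different $j$.
\end{proof}

\subsection{The test on a single window}
A \textit{window of scale $Y$}, where $0<Y\le K/3$, is an interval $[y_0,y_1]\subseteq[Y,K-Y]$ of length at most $3Y$. We assume that $y_0$, $y_1$ and $Y$ are rational numbers with $O(b)$ digits. Put
\[\varepsilon=2^{-8b(b+1)}.\]
Our filter is a product $B_\phi EF$ of three trigonometric polynomials.

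\begin{itemize}
\item The factor $F$ reads the formula. The values of $T$ lie in $[-1,H+1]$. After rescaling this interval, Lemma \ref{lem:step} gives a rational polynomial in $T$, of degree at most $J=\poly(b)$, which we call $F$, such that
\[0\le F\le1,\qquad F\ge1-\varepsilon\ \text{ where }T\le\tfrac14,\qquad F\le\varepsilon\ \text{ where }T\ge\tfrac12.\]

\item The factor $E$ absorbs the extra factor of Lemma \ref{lem:sim}. That lemma applies to $100\Lambda T$ with $d=\Lambda Q$, $\ell=200\Lambda^2$ and $\mu=J\ell$. For $\kappa\in\{1,2,4,\dots,Q\}$ let
\[E(\theta)=\big(1-\cos^{2s_1}(\pi\kappa\theta)\big)^{\mu+1},\]
where $s_1=\poly(b)$ satisfies $(\mu+1)(2/3)^{s_1}\le\varepsilon$. Then $0\le E\le1$, and $E\ge1-\varepsilon$ where $\|\kappa\theta\|\ge1/5$. As $\sin^2(\pi\kappa\theta)=-(z^\kappa-1)^2/(4z^\kappa)$, the function $E$ equals $(z^\kappa-1)^{2\mu+1}$ times a Laurent polynomial in $z^\kappa$ of degree at most $s_1(\mu+1)$.

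\item The factor $B_\phi$ keeps $Q$ narrow bands. Let $s_2=4b(b+1)$ and
\[W(\theta)=\Big|\frac1M\sum_{u=0}^{M-1}e(u\theta)\Big|^{2s_2}=\sum_uw_ue(u\theta).\]
The $w_u$ are nonnegative with sum $1$, and $W(\theta)\le(2M\|\theta\|)^{-2s_2}\le\varepsilon$ if $\|\theta\|\ge1/M$. Also $W(j/Q)=0$ for $0<j<Q$, because $Q$ divides $M$. With $\theta_j=\phi+j/Q$, put
\[B_\phi(\theta)=\sum_{j=0}^{Q-1}W(\theta-\theta_j)=Q\sum_{Q\mid u}w_ue(-u\phi)z^u.\]
Then $0\le B_\phi\le Q$, and $B_\phi$ has only $\poly(b)$ terms. Each $w_u$ can be calculated in time $\poly(b)$ from the binomial expansion of $(1-z^M)^{2s_2}(1-z)^{-2s_2}$.
\end{itemize}

Let $\Lambda_1=20\Lambda s_2+s_1(\mu+1)+\mu(2\Lambda+5)$, which is $\poly(b)$ and does not depend on $Q$, and let $D=\Lambda_1Q$. The degrees of $W$ and of $B_\phi EF$ are at most $D$. If $D\le t\le K-D$, then Lemma \ref{lem:sim}, applied term by term, expresses
\[Z=\LL(z^tB_\phi EF)\]
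as a linear combination of $\poly(b)$ Shapley values. The coefficients are at most $2^{\poly(b)}$ in absolute value, and for the rational $\phi$ used below they can be calculated to any polynomial number of digits. So $Z$ can be calculated within $\varepsilon$ in time $\poly(b)$ from Shapley values that are known within $2^{-\poly(b)}$.

If $Y<16b\Lambda_1$, the test simply rejects. Otherwise let $Q\ge2$ be the largest power of two with $8bD\le Y$, let $P$ be the power of two in $[6Y,12Y)$, and let $\rho=P/Q$. Then
\[P\le2^b,\qquad(2D+1)Q\le P^2,\qquad\rho\le192b\Lambda_1=\poly(b).\]

\medskip
\noindent\textbf{The test.}
\begin{enumerate}
\item Choose the following uniformly and independently: a multiple $t$ of $Q$ in $[y_0-Y+D,\,y_1+Y-D]$, a frequency $\phi\in\{0,1/P,\dots,(\rho-1)/P\}$, and the numbers $\kappa$ and $m'$.
\item Construct $T$ as in Section \ref{sec:encode}, and calculate $Z$ within $\varepsilon$.
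\item Accept if the result has absolute value at least $3P^3\varepsilon$.
\end{enumerate}
There are at most $\rho$ choices for $t$ and at most $b$ choices for $\kappa$.

\begin{lemma}\label{lem:window}
The test rejects every unsatisfiable formula. Furthermore, for every $f$, every window and every $m\le b$, at least one of the following holds.
\begin{enumerate}[a)]
\item On the integers of the window, $f$ is within $2^{-3b}$ of a sum of at most $2^m+\poly(b)$ terms $c\,e(\psi y)$, where $\psi\in\mathbb{R}$, $|c|\le1$ and $\sum|c|\le2^b$.
\item The test accepts every satisfiable formula with $m$ variables with probability at least $1/\poly(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $Y<16b\Lambda_1$, the window contains $\poly(b)$ integers, and the discrete Fourier transform gives a). So assume that $Y\ge16b\Lambda_1$.

If the formula is unsatisfiable, then $T_0\ge1$, so $F\le\varepsilon$ everywhere. Every coefficient of the filter is then at most $Q\varepsilon$ in absolute value. Hence $|Z|\le P^2\varepsilon$, and the test rejects.

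\textit{Step 1: a local Fourier expansion.} For a multiple $t$ of $Q$ and $\psi\in\{0,1/P,\dots,(P-1)/P\}$, let
\[\gamma(t,\psi)=\sum_uw_ue(-u\psi)f(t+u)=\LL\big(z^tW(\cdot-\psi)\big),\]
so that $|\gamma|\le1$. For $0\le\nu\le2b+1$, let $\mathcal{T}_\nu$ be the set of multiples of $Q$ within distance $(2\nu+1)D$ of the window. Since $(4b+4)D\le Y$, these are all possible choices of $t$ in the test.

Let $y$ be an integer within distance $2\nu D$ of the window. For $t\in\mathcal{T}_\nu$ we have $|y-t|+D<P$, so Fourier inversion gives
\[\frac1P\sum_\psi\gamma(t,\psi)e((y-t)\psi)=w_{y-t}f(y).\]
The set $\mathcal{T}_\nu$ contains all multiples $t$ of $Q$ with $w_{y-t}\ne0$. The sum of $w_u$ over any residue class modulo $Q$ is $1/Q$, because $W(0)=1$ and $W(j/Q)=0$ for $0<j<Q$. Therefore
\begin{equation}\label{eq:gabor}
f(y)=\frac1\rho\sum_{t\in\mathcal{T}_\nu}\sum_\psi\gamma(t,\psi)e((y-t)\psi).
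\end{equation}
This sum has at most $\rho P$ terms, and the absolute values of their coefficients add up to at most $P$.

Let $\eta_\nu=2^{-4b(\nu+1)}$, and note that $\eta_\nu\ge\eta_{2b+1}=\varepsilon$. Let $\Gamma_\nu$ be the set of pairs $(t,\psi)$ in \eqref{eq:gabor} with $|\gamma(t,\psi)|\ge\eta_\nu$, and let $f_\nu(y)$ be the part of \eqref{eq:gabor} that belongs to these pairs. Then
\begin{equation}\label{eq:trunc}
|f(y)-f_\nu(y)|\le P\eta_\nu\qquad\text{within distance $2\nu D$ of the window.}
\end{equation}
If $|\Gamma_0|<2^m+2\rho^2$, then $f_0$ proves a). From now on assume that $|\Gamma_0|\ge2^m+2\rho^2$ and that the formula is satisfiable.

\textit{Step 2: the favorable choices.} The sets $\Gamma_\nu$ increase with $\nu$ and have at most $2^{2b}$ elements. So there is a $\nu\le2b$ with
\[|\Gamma_{\nu+1}|\le2R,\qquad\text{where }R=|\Gamma_\nu|.\]
At most $\rho^2\le R/2$ pairs of $\Gamma_\nu$ have $\|\psi\|<1/(4Q)$. For any other pair, repeated doubling gives a $\kappa\in\{1,2,4,\dots,Q\}$ with $\|\kappa\psi\|\ge1/4$. Classify these pairs by $t$, by $\psi$ modulo $1/Q$, and by $\kappa$. We find choices $t\in\mathcal{T}_\nu$, $\phi$ and $\kappa$ for which the set
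\[\mathcal{G}=\big\{0\le j<Q:\ |\gamma(t,\theta_j)|\ge\eta_\nu,\ \|\kappa\theta_j\|\ge\tfrac14\big\}\]
has at least $R/(2b\rho^2)$ elements.

Let $\mathcal{A}$ be the set of those $j$ for which $\|\theta_j-\psi\|\le1/M$ for some frequency $\psi$ occurring in $\Gamma_{\nu+1}$. Then $\mathcal{G}\subseteq\mathcal{A}$, and $|\mathcal{A}|\le2R$ because $2/M<1/Q$. Choose $m'$ with $16R\le2^{m'}<32R$. It satisfies $m\le m'\le3b$.

With probability at least $1/\poly(b)$ the test picks these $t,\phi,\kappa,m'$, and $\Pi$ vanishes at exactly one vertex. Given this, the event of Lemma \ref{lem:hash} has probability at least $1/(256b\rho^2)$. It remains to show that the test then accepts.

\textit{Step 3: the response of the filter.} Let $j\in\mathcal{G}$ be the index given by Lemma \ref{lem:hash}. By \eqref{eq:lip} and $\kappa/M\le1/20$, we have $EF\ge1-2\varepsilon$ within distance $1/M$ of $\theta_j$. We also have $F\le\varepsilon$ within distance $1/M$ of $\theta_{j'}$, for every other $j'\in\mathcal{A}$. Consider
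\[G=B_\phi EF-W(\cdot-\theta_j)=W(\cdot-\theta_j)(EF-1)+\sum_{j'\ne j}W(\cdot-\theta_{j'})EF.\]
Let $\psi$ occur in $\Gamma_{\nu+1}$. At $\psi$ the first term is at most $2\varepsilon$ in absolute value, whether or not $\|\psi-\theta_j\|\le1/M$. In each further term either $W(\psi-\theta_{j'})\le\varepsilon$, or $\|\psi-\theta_{j'}\|\le1/M$, in which case $j'\in\mathcal{A}$ and $F(\psi)\le\varepsilon$. Hence $|G(\psi)|\le(Q+1)\varepsilon$. Since $f_{\nu+1}$ contains only such frequencies,
\[\Big|\sum_uG_uf_{\nu+1}(t+u)\Big|\le P(Q+1)\varepsilon\le P^3\eta_{\nu+1}.\]
On the whole circle $|G|\le Q$, so $\sum_u|G_u|\le P^2$. The points $t+u$ with $|u|\le D$ are within distance $2(\nu+1)D$ of the window. Applying \eqref{eq:trunc} with $\nu+1$, we get
\[|Z-\gamma(t,\theta_j)|=\Big|\sum_uG_uf(t+u)\Big|\le2P^3\eta_{\nu+1}.\]
Finally, $|\gamma(t,\theta_j)|\ge\eta_\nu=2^{4b}\eta_{\nu+1}\ge32P^3\eta_{\nu+1}$. Thus $|Z|\ge30P^3\varepsilon$, and the test accepts.
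\end{proof}

\subsection{Reduction and complexity}
We can now prove the main results. In them the link function is accessed only through Shapley values, and the weights of the queried games do not depend on $f$.

\begin{thm}\label{thm:main}
For every $k\ge3$ there is a randomized algorithm with the following properties. Its input is $b\ge5$, $K\le2^{b-2}$ and a $k$-SAT formula with $m\le b$ variables. It runs in time $\poly(b)$ and asks for Shapley values of $f$-games, each within $2^{-\poly(b)}$. For every link function $f:[K]\to[-1,1]$,
\begin{itemize}
\item it rejects if the formula is unsatisfiable, and
\item it accepts with probability at least $1/2$ if the formula is satisfiable and $2^m\le R_b(f)$.
\end{itemize}
\end{thm}
\begin{proof}
We need a partition of unity whose members are short exponential sums. Take $A$ from Lemma \ref{lem:step} with $\alpha=1/4$, $\beta=1/2$ and $s=89b$, so that $\eta\le2^{-4b}$. For $0\le i\le b$ put
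\[X_i=2^{-i}K/3,\qquad\chi_i(y)=A(2^{-y/X_i}).\]
Then $\chi_i(y)\ge1-\eta$ for $0\le y\le X_i$, and $\chi_i(y)\le\eta$ for $y\ge2X_i$. The following $2b+3$ functions add up to $1$. On $[K]$ each of them is at most $1$ in absolute value, and it is at most $\eta$ in absolute value outside the set listed with it.
\begin{itemize}
\item $\chi_i(y)-\chi_{i+1}(y)$ for $0\le i<b$, with the window $[X_i/2,\,2X_i]$ of scale $X_i/2$, and their mirror images under $y\mapsto K-y$;
\item $1-\chi_0(y)-\chi_0(K-y)$, with the window $[K/3,\,2K/3]$ of scale $K/3$;
\item $\chi_b(y)$ and $\chi_b(K-y)$, with the single points $0$ and $K$.
\end{itemize}
Each of them is a sum of $O(b)$ terms $c\lambda^y$, which are bounded by $3^{89b}\le2^{200b}$ on $[K]$.

Suppose that case a) of Lemma \ref{lem:window} holds, for some number $m_0$ of variables, on all $2b+1$ windows. For each member $\chi$ of the partition let $g_\chi$ be the corresponding sum; for the last two members take the constants $f(0)$ and $f(K)$. Then $|g_\chi|\le2^b$ everywhere, so $|\chi\cdot(f-g_\chi)|\le2^{1-3b}$ on all of $[K]$. Consequently
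\[\Big|f-\sum_\chi\chi g_\chi\Big|\le(2b+3)2^{1-3b}\le2^{-b}.\]
Expanding the products gives an approximation as in Definition \ref{def:approx}. Hence $R_b(f)\le2^{m_0}\Lambda_2$ for some $\Lambda_2=\poly(b)$.

Let $d$ be the least integer with $2^d>\Lambda_2$. If $m\le d$, the algorithm tries all assignments. Otherwise it substitutes the first $d$ variables in all possible ways. For each of the resulting formulas, which have $m_0=m-d$ variables, it repeats the test $\poly(b)$ times on every window, and it accepts if any run accepts. If $2^m\le R_b(f)$, then $2^{m_0}\Lambda_2<R_b(f)$, so case a) fails on some window. Case b) holds there, and the repetitions raise the probability of accepting a satisfiable formula to $1/2$.
\end{proof}

\begin{thm}\label{thm:exact}
For every $k\ge3$ there is a randomized algorithm with the following properties. Its input is $b\ge1$, $K\le2^b$ and a $k$-SAT formula with $m\le b$ variables. It runs in time $\poly(b)$ and asks for exact Shapley values of $f$-games. For every link function $f:[K]\to\mathbb{Z}$ with $|f|\le2^b$,
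\begin{itemize}
\item it rejects if the formula is unsatisfiable, and
\item it accepts with probability at least $1/2$ if the formula is satisfiable and $2^m\le r(f)$.
\end{itemize}
\end{thm}
\begin{proof}
Substitute one variable in both ways, and apply Theorem \ref{thm:main} to $2^{-b}f$ with $4b+5$ in place of $b$. By Lemma \ref{lem:hankel}, $2^{m-1}\le r(f)/2\le R_{4b+5}(2^{-b}f)$.
\end{proof}

In particular, the Shapley value is NP-hard under randomized Turing reductions for the links of Example \ref{ex:sqrt}, since we can take $K=2^{O(m)}$. Theorem \ref{thm:exact} also shows that, under (H3), Theorem \ref{thm:upper} is essentially optimal for each link separately, however much preprocessing is allowed.

\begin{cor}\label{cor:circuits}
Assume (H3). For every $\epsilon\in(0,1)$ there is an integer $C$ such that the following holds for all $b\ge2$ and all link functions $f:[K]\to\mathbb{Z}$ with $K\le2^b$ and $|f|\le2^b$. Every Boolean circuit that calculates the Shapley value of the $f$-games with $b^C$ players from their weights has size at least $r(f)^{1-\epsilon}/b^C$.
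\end{cor}
\begin{proof}
For large $C$ the claim is trivial when $r(f)$ is bounded. Otherwise take $k$ from (H3) and $m=\lfloor\log_2r(f)\rfloor$. There are $2^{O(m^k)}$ formulas, so after $\poly(b)$ repetitions of the algorithm of Theorem \ref{thm:exact}, one choice of the random bits works for all of them. Pad its games to $b^C$ players with players of weight zero, which changes no Shapley value. A circuit of size $\Sigma$ for the Shapley value now gives a circuit of size $\Sigma\cdot\poly(b)$ for $k$-SAT.
\end{proof}

Finally, let one link $f:\mathbb{N}\to\mathbb{Z}$ be fixed for games of every size. We call it \textit{eventually quasi-polynomial} if there are $q\ge1$ and polynomials $p_0,\dots,p_{q-1}$ such that $f(y)=p_{y\bmod q}(y)$ for all large $y$.

\begin{thm}\label{thm:dichotomy}
Let $f:\mathbb{N}\to\mathbb{Z}$ with $f(0)=0$, and assume that $f(y)$ has $(\log y)^{O(1)}$ digits. Consider $f$-games with $n$ players and total weight $K$.
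\begin{enumerate}[a)]
\item If $f$ is eventually quasi-polynomial, the Shapley value can be calculated in time polynomial in $n$ and $\log K$.
\item Otherwise there is an infinite set of integers $m$ such that, for every $k$, $k$-SAT with $m$ variables reduces in randomized polynomial time to Shapley values of $f$-games of total weight at most $2^{m+2}$. Hence under (H1) there is no polynomial algorithm, and under (H2) there is no algorithm with running time $K^{1-\epsilon}n^{O(1)}$ for any $\epsilon>0$, even a randomized one.
\end{enumerate}
\end{thm}
\begin{proof}
In case a), $f$ satisfies a fixed recurrence with $c(z)=z^u(z^q-1)^d$. The table in the proof of Theorem \ref{thm:upper} can be built from this recurrence in polynomial time.

For case b) we use three classical facts (see \citet[Chapter I]{salem} and \citet{kronecker}).
\begin{itemize}
\item The series $\sum f(y)z^y$ is a rational function if and only if $\det(f(i+j))_{0\le i,j\le R}=0$ for all large $R$ (Kronecker).
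\item If it is rational and has integer coefficients, its denominator in lowest terms can be taken in $\mathbb{Z}[z]$ with constant term $1$ (Fatou).
\item A nonzero algebraic integer whose conjugates all lie in the closed unit disc is a root of unity (Kronecker).
\end{itemize}
Our series converges for $|z|<1$. If it were rational, the last two facts would make all its poles roots of unity, and by partial fractions $f$ would be eventually quasi-polynomial. So the determinant is nonzero for infinitely many $R$.

For such an $R\ge1$ let $m=\lfloor\log_2R\rfloor$ and $K=2^{m+2}\ge2R$. A recurrence of order at most $R$ on $[K]$ would make the columns of this determinant dependent. Hence the order of $f$ on $[K]$ exceeds $2^m$, and Theorem \ref{thm:exact} applies with $b=m^{O(1)}$.

The reduction can be run for every $m$, and it is correct for the infinitely many $m$ just found. Answering its queries in time $K^{1-\epsilon}n^{O(1)}$ gives total time $2^{(1-\epsilon)m}m^{O(1)}$, with the same $\epsilon$ for every $k$. Answering them in polynomial time gives a polynomial algorithm. In both cases the error probability can be reduced by repetition.
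\end{proof}

\section{Summary and possible extensions}
The cost of the exact Shapley value in a linearly representable game is measured by the order of its link function. Time $r$ suffices up to a polynomial factor, and the problem contains $k$-SAT with $\log_2r$ variables. The assumption of Theorem \ref{thm:dichotomy} holds for every integer link that can be evaluated in polynomial time. Under (H2), the pseudo-polynomial method therefore has the best possible exponent of $K$ for all of these links, except the eventually quasi-polynomial ones.

\subsection{Other values and other representations}
The Shapley value enters the reduction only through Lemma \ref{lem:sim}, where the integral over $x$ lets us separate the coefficients of a polynomial. The Banzhaf value uses the single point $x=1/2$, so it would need a different argument. It is also natural to ask for the corresponding classification when the weights are vectors.

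\subsection{Limitations}
The reduction is randomized and its polynomial factors are large, so it does not determine the best exponent of $n$. It proves hardness for satisfiability, while \#P-hardness is known for voting and bankruptcy games. We do not know whether that stronger property holds for all links of large order.

For real links, Theorem \ref{thm:upperreal} delivers about $b$ digits and Theorem \ref{thm:main} asks for $\poly(b)$ digits. The two results match only up to this change of precision, and they do not concern the low accuracy that random sampling provides.

Theorem \ref{thm:dichotomy} speaks of infinitely many $m$ because the order of a fixed link may be tiny over long ranges. For example, let $f$ be the indicator of a sequence with $y_1=1$ and $y_{j+1}=2^{y_j}$. For $K=y_{j+1}-1$ its order is $O(\log K)$, although it is not eventually quasi-polynomial. This is the reason for the almost-everywhere form of the hypotheses. When the order is $\Omega(K)$ for all $K$, the reduction works for every $m$, and the usual randomized SETH is enough.

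\end{document}
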